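\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TED}{T_{\mathrm{ED}}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Worst-Case Analysis of Extended Delivery Time for Slotted Secondary Transmission with Adaptive Modulation under Stationary Channel Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interweave cognitive radio, the extended delivery time (EDT) of a packet sent with slotted adaptive modulation has a known distribution when the rates are independent and identically distributed. We let the rate distribution depend monotonically on a stationary channel state, independent of the primary user, and ask which time variation is the worst for a given marginal law of the state. We assume that the collision-free slots form a renewal process and that a slot carries between $0$ and $N$ data units. We prove that the EDT is dominated, in increasing convex order, by the EDT of a packet that is $N-1$ units longer and sees a constant state. If the state lies in a compact interval on which all rate probabilities are positive and smooth and the mean rate has positive derivative, no extra units are needed beyond a threshold packet size. The threshold depends neither on the primary user nor on the state process. This covers Rayleigh fading with average SNR bounded away from zero and infinity, where the conclusion can fail for short packets. When the state determines the rate and there is no outage, it can fail for arbitrarily long packets. In that case we find the largest mean EDT up to a vanishing error, provided that consecutive slots can be collision-free.
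\end{abstract}

\section{Introduction}
With interweave spectrum sharing, a secondary user (SU) must suspend transmission whenever the primary user (PU) is active. A large packet is therefore delivered over many transmission, waiting and collision slots, whose total duration is the extended delivery time (EDT) \cite{BCF}. With adaptive modulation (AM), the number of transmission slots also depends on how the secondary channel evolves. The marginal law of the channel quality is available from a link budget or a coverage map. Its evolution depends on shadowing and mobility, and is much harder to know.

Existing EDT analyses fix this evolution in advance. \cite{UYA} treats two limiting cases, in which a packet sees either a single channel realization or the ergodic capacity. Wang and Yang \cite{WY} describe a slotted SU by a three-state Markov chain and derive the probability mass function (PMF) of the EDT with AM. Their rates are independent across slots, and the average signal-to-noise ratio (SNR) is constant. Transmission times over block fading and Markov channels are studied in \cite{WYA}. If the average SNR drifts, the obvious approximation is to average the PMF of \cite{WY} over its marginal law, as if it stayed frozen during the packet. We ask whether this approximation is safe. In other words, is the slowest channel variation the worst one?

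Similar questions have been studied for queues since Ross's conjecture \cite{Ross}. A frozen environment gives an upper bound on the workload in \cite{Rolski}, and monotonicity in the speed of certain Markov environments is proved in \cite{BR}. The closest wireless result is the quasi-stationary bound of \cite{BBP} for mobile users. Such comparisons rest on the convexity of the workload, typically combined with the rearrangement inequality for supermodular functions \cite{Lorentz,Tchen}. The EDT is a first passage time and lacks this structure. Indeed, the examples below show that the frozen bound is false for it in general. Lorden's inequality \cite{Lorden} bounds mean first passage times, but for independent and identically distributed (i.i.d.) increments. We are not aware of an earlier worst-case result for the EDT over all stationary channels, even without a PU.

Our main tool is an identity that reads a block of slots forward from its left neighbour and backward from its right neighbour. It is related to the Schur test and to the mass transport principle. The contributions are as follows, under assumptions (A1) and (A2) of Section 2.
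\begin{enumerate}
\item For every packet size, the frozen channel bounds the EDT in increasing convex order once $N-1$ data units are added to the packet, where $N$ is the highest rate. This is less than one slot at the highest rate, and $N-3$ units do not suffice.
\item Under the regularity condition (A3), the frozen channel is exactly the worst case for all sufficiently large packets, simultaneously for all nondecreasing convex delay costs. For the four-state Rayleigh system of \cite{WY}, this can fail at a packet size of six units.
\item For arbitrarily correlated fading without outage, we give a simple bound on the mean EDT. If consecutive slots can be collision-free, we also find the worst-case mean up to an error that vanishes for large packets. Its excess over the frozen value depends on the arithmetic of the packet size.
\end{enumerate}

Section 2 gives the model, and Section 3 develops the identity. Section 4 compares the EDT with its frozen counterpart. Section 5 treats correlated fading, and Section 6 concludes. The longer proofs are in the appendices.

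\section{System and Channel Model}
Time is measured in sensing periods. As in \cite{WY}, each slot is in state $S$ (available without collision), $W$ (waiting) or $C$ (collision), and only $S$ slots deliver data. A packet arrives at the start of slot $1$, and the subsequent $S$ slots are $\tau_1<\tau_2<\cdots$.

\begin{itemize}
\item[(A1)] The gaps $G_k=\tau_{k+1}-\tau_k$ are i.i.d.\ with finite mean $1/p_S$. They are independent of $\tau_1$, and $\E[\tau_1]<\infty$.
\end{itemize}
The three-state chain of \cite{WY} satisfies (A1) by the Markov property. There, $p_S$ is the stationary probability of $S$, and $\Pr[G_k=1]=\beta_{off}$ is the probability that an idle PU stays idle for one more slot. The case $G_k\equiv1$ describes a link without a PU.

In slot $n$, AM selects a rate of $R_n\in\{0,1,\dots,N\}$ data units per slot.
\begin{itemize}
\item[(A2)] The channel state $(\Theta_n)_{n\in\mathbb{Z}}$ is a real stationary process, independent of the PU. Given both, the rates are independent and $R_n=j$ with probability $\pi_j(\Theta_n)$. The law $\pi(\theta)$ is stochastically nondecreasing in $\theta$, and its mean $m(\theta)$ is positive.
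\end{itemize}
No Markov, mixing or ergodicity property is required of $\Theta$. In the main example, $\theta$ is the average SNR of a Rayleigh block fading link with AM thresholds $0<\gamma_1<\dots<\gamma_N$, so that
\begin{equation}
\Pr[R_n\ge j\mid\Theta_n=\theta]=e^{-\gamma_j/\theta},\qquad j=1,\dots,N.\label{ray}
\end{equation}
One may instead take $\Theta_n=R_n$, which allows arbitrary correlation between the rates.

Transmission is work-preserving. For a packet of $H\ge1$ units, $\TED(H)$ is the index of the slot in which the delivered data first reaches $H$. The \emph{frozen channel} has $\Theta_n=\Theta_0$ for all $n$, and its quantities carry the superscript $\circ$. Thus $\TED^\circ(H)$ is the EDT analyzed in \cite[Sec.~5]{WY}, mixed over the law of $\Theta_0$.

We write $X\icx Y$ if $\E[(X-s)_+]\le\E[(Y-s)_+]$ for all $s$. For nonnegative variables, this gives $\E[g(X)]\le\E[g(Y)]$ for every nondecreasing convex $g$ on $[0,\infty)$. It therefore orders the means, the higher moments and the expected lateness at every deadline.

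\section{Renewal Model for the Sampled Channel}
The SU uses the channel only in $S$ slots. Extend the gaps to an i.i.d.\ sequence $(G_k)_{k\in\mathbb{Z}}$, and define $\sigma_1=0$ and $\sigma_{k+1}=\sigma_k+G_k$ for all $k\in\mathbb{Z}$. Let
\[
\theta_k=\Theta_{\tau_1+\sigma_k},\qquad r_k=R_{\tau_1+\sigma_k},\qquad S_k=r_1+\dots+r_k,\qquad S_0=0.
\]
A time shift independent of $\Theta$ does not change its law. Hence $(\theta_k,r_k,G_k)_{k\in\mathbb{Z}}$ is independent of $\tau_1$ and has the following properties.
\begin{itemize}
\item[(P)] The sequence is stationary and its gaps are i.i.d. Given all gaps, each $\theta_k$ has the law of $\Theta_0$. Given all gaps and states, the $r_k$ are independent with laws $\pi(\theta_k)$.
\end{itemize}
The reversed sequence $(\theta_{-k},r_{-k},G_{-k-1})_{k\in\mathbb{Z}}$ also satisfies (P), with the same gap law. We write $\E^*$ for expectations computed from it.

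Stationarity and $m>0$ give $\sum_{k\ge1}m(\theta_k)=\infty$, so $S_k\to\infty$ almost surely. The packet needs $\phi=\min\{k:S_k\ge H\}$ slots in state $S$, and $\TED=\tau_1+\sigma_\phi$. The variable $\phi$ is not independent of the gaps, because the channel keeps moving while the SU waits. To handle this dependence, define
\begin{equation}
M_t(H)=\sum_{k\ge1}\Pr[S_k<H,\ \sigma_k\ge t],\qquad t=0,1,\dots
\end{equation}

\begin{lemma}\label{red}
If $M_t(H)\le M_t^\circ(H')$ for all $t$, then $\TED(H)\icx\TED^\circ(H')$. Moreover,
\begin{equation}
\E[\TED]=\E[\tau_1]+(\E[\phi]-1)/p_S.\label{mean}
\end{equation}
\end{lemma}
\begin{proof}
For $g(u)=(u-s)_+$,
\[
g(\TED)=g(\tau_1)+\sum_{k\ge1}\one\{S_k<H\}\big[g(\tau_1+\sigma_k+G_k)-g(\tau_1+\sigma_k)\big].
\]
The variables $\tau_1$, $G_k$ and $(S_k,\sigma_k)$ are independent. The function $w(t)=\E[g(\tau_1+t+G_1)-g(\tau_1+t)]$, $t\ge0$, is finite, nonnegative and nondecreasing. Setting $w(-1)=0$, we obtain
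\[
\E[g(\TED)]=\E[g(\tau_1)]+\sum_{t\ge0}\big(w(t)-w(t-1)\big)M_t(H).
\]
The weights are nonnegative and do not depend on the channel or on $H$. The choice $s=0$ gives Eq.~(\ref{mean}).
\end{proof}

Now let $V_\theta(h)$ be any measurable test function that is nondecreasing in $h\in\mathbb{Z}$ and zero for $h\le0$. Define
\begin{align}
\Delta_{\theta\theta'}(h)&=V_\theta(h)-\sum_{j=0}^N\pi_j(\theta')V_\theta(h-j),\notag\\
K_{\theta\theta'}(h)&=\Delta_{\theta\theta'}(h)+\Delta_{\theta'\theta}(h).
\end{align}
One can think of $V_\theta(h)$ as the number of slots that $h$ units would need in state $\theta$. Then $\Delta_{\theta\theta'}$ is the progress made on that scale by one slot in state $\theta'$.

\begin{lemma}\label{id}
Let $\nu=\min\{k\ge1:\sigma_k\ge t\}$, which is a function of the gaps. Then
\begin{align}
\sum_{k\ge1}\E\big[K_{\theta_0\theta_{k+1}}(H-S_k)\one\{\sigma_k\ge t\}\big]
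&=\E[V_{\theta_0}(H-S_\nu)]+\E^*[V_{\theta_0}(H-S_\nu)],\label{id1}\\
\sum_{k\ge0}\E\big[K_{\theta_0\theta_{k+1}}(H-S_k)\big]&=2\,\E[V_{\Theta_0}(H)].\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Given the gaps, the states and $r_1,\dots,r_k$, the nonnegative difference $V_{\theta_0}(H-S_k)-V_{\theta_0}(H-S_{k+1})$ has mean $\Delta_{\theta_0\theta_{k+1}}(H-S_k)$. Summing over $k\ge\nu$ telescopes to $\E[V_{\theta_0}(H-S_\nu)]$. Next, shift indices by $k+1$. This shows that $(\theta_{k+1},\theta_0,S_k,\sigma_k)$ has the law that $(\theta_0,\theta_{k+1},S_k,\sigma_k)$ has in the reversed sequence. The terms $\Delta_{\theta_{k+1}\theta_0}$ therefore sum to the starred expectation. Summing from $k=0$ instead gives Eq.~(\ref{id2}).
\end{proof}

Finally, let $U_\theta(h)$ be the mean number of $S$ slots needed for $h$ units when the state is always $\theta$, with $U_\theta(h)=0$ for $h\le0$. Conditioning at index $\nu$ and applying Wald's identity give, respectively,
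\begin{equation}
M_t^\circ(H)=\E[U_{\Theta_0}(H-S_\nu^\circ)],\qquad U_\theta(h)\ge h_+/m(\theta).\label{frozen}
\end{equation}

\section{Worst-Case EDT Analysis}
\subsection{Packets of Arbitrary Size}
\begin{theorem}\label{t1}
Under (A1) and (A2), for every $H\ge1$,
\[
\TED(H)\icx\TED^\circ(H+N-1).
\]
\end{theorem}
\begin{proof}
Put $H'=H+N-1$, and take $V_\theta(h)=(h+N-1)/m(\theta)$ for $h\ge1$. Then $V_\theta(h)-V_\theta(h-j)\ge j/m(\theta)$ for $h\ge1$ and $0\le j\le N$. Thus
\[
K_{\theta\theta'}(h)\ge\frac{m(\theta')}{m(\theta)}+\frac{m(\theta)}{m(\theta')}\ge2,\qquad h\ge1,
\]
and Eq.~(\ref{id1}) yields
\begin{equation}
2M_t(H)\le\E\left[\frac{(H'-S_\nu)_+}{m(\theta_0)}\right]+\E^*\left[\frac{(H'-S_\nu)_+}{m(\theta_0)}\right].\label{two}
\end{equation}

We use the following inequality \cite{Lorentz,Tchen}. Among bounded random vectors with given marginals, the mean of a continuous supermodular function is largest when all coordinates are nondecreasing functions of one random variable.

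Write $r_k=q(\theta_k,\xi_k)$, where $q(\theta,\cdot)$ is the quantile function of $\pi(\theta)$ and the $\xi_k$ are independent uniform variables. Condition on the gaps and the $\xi_k$. By (P), the variables $1/m(\theta_0),-r_1,\dots,-r_\nu$ have the same marginals as in the frozen channel. In the frozen channel they are all nondecreasing functions of $-\Theta_0$. The function $y_0(H'+y_1+\dots+y_\nu)_+$ is supermodular for $y_0\ge0$. After truncating $1/m$ and using monotone convergence, each term on the right of Eq.~(\ref{two}) is therefore at most $\E[(H'-S_\nu^\circ)_+/m(\Theta_0)]$. By Eq.~(\ref{frozen}), this is at most $M_t^\circ(H')$. Lemma~\ref{red} completes the proof.
\end{proof}

The margin $N-1$ is optimal to within one unit. Let $N\ge3$, $G_k\equiv1$ and $\Theta_n=R_n$. Repeat one slot of rate $N$ followed by $N-2$ slots of rate $N-1$, with uniform phase. For $H=(N-1)^2+2$, any $N-1$ consecutive slots carry $H-1$ units, so $\phi=N$. A packet of $H+N-3=N(N-1)$ units on the frozen channel needs only $N-1/(N-1)$ slots on average. Since $\phi$ is bounded, the strict inequality persists for the chain of \cite{WY} when $\beta_{off}$ is close to one.

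\subsection{Large-Size Packets}
The preceding example exploits rounding in the last slot. Fading around the channel state can smooth out this effect.
\begin{itemize}
\item[(A3)] The state takes values in a compact interval on which $\pi_0,\dots,\pi_N$ are positive and continuously differentiable, and $m'>0$.
\end{itemize}
The Rayleigh model (\ref{ray}) satisfies (A3) on every compact subinterval of $(0,\infty)$.

\begin{theorem}\label{t2}
Under (A1)--(A3), there is a threshold $H_0$ such that
\[
\TED(H)\icx\TED^\circ(H)\qquad\text{for all }H\ge H_0.
\]
It depends only on the interval and the functions $\pi_j$ in (A3), and not on the PU or on the law of the process $\Theta$.
\end{theorem}

The frozen channel is itself stationary, so the bound is attained for every marginal law.

For the proof, relabel the states so that $m(\theta)=\theta\in[m_-,m_+]$, where $m_->0$. Let $[z^j]$ denote coefficient extraction, and define
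\[
F_\theta(z)=\sum_{j=0}^N\pi_j(\theta)z^j,\qquad
Q_\theta(z)=\frac{1-F_\theta(z)}{1-z}=\sum_{j=0}^{N-1}\Pr[R>j\mid\theta]\,z^j .
\]
The renewal equation gives
\begin{equation}
U_\theta(h)=[z^{h-1}]\frac{1}{(1-z)^2Q_\theta(z)}.\label{U}
\end{equation}
We need two lemmas, proved in Appendices A and B. Here and there, $c$ and $C$ denote positive constants that may change from line to line. They, and all thresholds, depend only on the data in (A3).

\begin{lemma}\label{coef}
There are $\epsilon,h_0>0$ with the following property. Take any $k\ge0$ and states $\theta,\theta',\theta_1,\dots,\theta_k$. Let $B$ be $1/Q_\theta$ or $1/(Q_\theta Q_{\theta'})$, and put
\[
a_j=[z^j]\,B(z)\prod_{l=1}^kF_{\theta_l}(z),\qquad \Lambda=\theta_1+\dots+\theta_k .
\]
Then, for every integer $h\ge h_0$:
\begin{enumerate}
\item[(i)] if $h\le(1+4\epsilon)\Lambda$, all of $a_0,\dots,a_h$ are positive;
\item[(ii)] if $h\ge(1+\epsilon)\Lambda$, then $|a_h|\le Ce^{-ch}$ and $a_0+\dots+a_h\ge c$.
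\end{enumerate}
In particular, $a_0+\dots+a_h>0$ for every $h\ge h_0$.
\end{lemma}

\begin{lemma}\label{rear}
For an integer $\nu\ge1$, let
\begin{equation}
\Psi(\theta_0,\dots,\theta_\nu)=[z^{H-1}]\frac{\prod_{l=1}^\nu F_{\theta_l}(z)}{(1-z)^2Q_{\theta_0}(z)}.\label{Psi}
\end{equation}
If $H$ exceeds a threshold independent of $\nu$, then every random vector with identical marginals on $[m_-,m_+]$ satisfies $\E[\Psi(\theta_0,\theta_1,\dots,\theta_\nu)]\le\E[\Psi(\theta_0,\theta_0,\dots,\theta_0)]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t2}]
Take $V=U$. By Eq.~(\ref{U}), $\Delta_{\theta\theta'}(h)=[z^{h-1}]\,Q_{\theta'}/((1-z)Q_\theta)$. Consequently, given the gaps and states, the mean of $K_{\theta_0\theta_{k+1}}(H-S_k)-2\cdot\one\{S_k<H\}$ is
\begin{equation}
[z^{H-1}]\ \big(Q_{\theta_0}-Q_{\theta_{k+1}}\big)^2\,
\frac{\prod_{l=1}^kF_{\theta_l}}{(1-z)Q_{\theta_0}Q_{\theta_{k+1}}}.\label{square}
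\end{equation}
By stochastic monotonicity, the coefficients of $Q_{\theta_0}-Q_{\theta_{k+1}}$ all have the same sign. Its square thus has nonnegative coefficients, and its degree is at most $2N-2$. The coefficients of the fraction are the partial sums in Lemma~\ref{coef}. Hence Eq.~(\ref{square}) is nonnegative for every $k$ once $H\ge h_0+2N$. Eq.~(\ref{id1}) now gives
\[
2M_t(H)\le\E[\Psi(\theta_0,\dots,\theta_\nu)]+\E^*[\Psi(\theta_0,\dots,\theta_\nu)],
\]
because $\Psi$ is the conditional mean of $U_{\theta_0}(H-S_\nu)$. Condition on the gaps, which fixes $\nu$. By (P), Lemma~\ref{rear} and Eq.~(\ref{frozen}), each term is at most $M_t^\circ(H)$. Lemma~\ref{red} completes the proof.
\end{proof}

The restriction on $H$ cannot be removed, even for the four-state Rayleigh system of \cite{WY}. Let $N=3$, $\gamma_j=(2^j-1)\gamma_1$ and $H=6$. Let $\gamma_1/\Theta_n$ alternate between $\delta/2$ and $3\delta/2$ with uniform phase, and put $\delta_k=\gamma_1/\theta_k$. Up to $O(\delta^2)$, the rate $r_k$ equals $0,1,2$ with probabilities $\delta_k,2\delta_k,4\delta_k$. Given the states, we have $S_1<6$ surely, and
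\begin{align*}
\Pr[S_2<6]&=1-e^{-7(\delta_1+\delta_2)},\\
\Pr[S_3<6]&=17(\delta_1\delta_2+\delta_2\delta_3+\delta_1\delta_3)+O(\delta^3).
\end{align*}
The event $S_k<6$ requires at least $k-1$ rates below $3$, so the terms with $k\ge4$ sum to $O(\delta^3)$. With $\varrho=\E[(-1)^{G_1}]$, we have $\E[\delta_k\delta_l]=\delta^2(1+\varrho^{|k-l|}/4)$. It follows that
\begin{equation}
\E[\phi]-\E[\phi^\circ]=\frac{\delta^2}{4}(1-\varrho)(-2-17\varrho)+O(\delta^3).
\end{equation}
Since $\varrho\le1-2\beta_{off}$, this is positive at high SNR whenever $\beta_{off}>19/34$.

\section{EDT Analysis for Correlated Fading}
We now let $\Theta_n=R_n$ be any stationary process on a set $\mathcal{R}\subset\{1,\dots,N\}$, with fixed probabilities $\pi_r>0$, $r\in\mathcal{R}$. Outage is excluded because a frozen outage never ends. Condition (A3) fails here. By Eq.~(\ref{mean}), maximizing the mean EDT amounts to maximizing $\E[\phi]$.

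Put $x=H-1$, and let $\langle\cdot\rangle$ denote the fractional part. Let $\mathcal{S}\subset\mathbb{Z}$ be the stationary renewal set with gap law $G_1$. Define
\begin{equation}
d_r(x)=\inf_{y}\left\{\E\left[\Big\langle\frac{x-\sum_{n\in\mathcal{S}}(y_n-r)}{r}\Big\rangle\right]
+p_S\sum_{n\in\mathbb{Z}}\frac{(y_n-r)^2}{r\,y_n}\right\},\label{d}
\end{equation}
where $y\in\mathcal{R}^{\mathbb{Z}}$ equals $r$ in all but finitely many slots. This quantity depends on $x$ only modulo $r$, and $0\le d_r(x)\le\langle x/r\rangle$.

\begin{theorem}\label{t3}
In this setting, under (A1) and (A2), every $H\ge1$ satisfies
\begin{equation}
\E[\phi]\le1+x\sum_{r}\frac{\pi_r}{r}.\label{simple}
\end{equation}
The frozen channel attains this bound when every $r\in\mathcal{R}$ divides $x$. If $\Pr[G_1=1]>0$, then for a fixed PU and fixed $\pi$, the supremum over all stationary rate processes is
\begin{equation}
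\sup\E[\phi]=1+x\sum_r\frac{\pi_r}{r}-\sum_r\pi_rd_r(x)+o(1),\qquad H\to\infty.\label{sharp}
\end{equation}
\end{theorem}
\begin{proof}
Take $V_r(h)=1+(h-1)/r$ for $h\ge1$, and let $\kappa_{rr'}(h)=K_{rr'}(h)-2\cdot\one\{h\ge1\}$. This is symmetric in $r,r'$ and zero for $h\le0$. For $r\le r'$,
\begin{equation}
\kappa_{rr'}(h)=\begin{cases}
(r-r')^2/(rr'),&h>r';\\
(h-1)/r-1+r/r',&r<h\le r';\\
(h-1)(1/r+1/r'),&1\le h\le r.
\end{cases}\label{kappa}
\end{equation}
All three values are nonnegative. Eq.~(\ref{id2}) gives
\begin{equation}
\Gamma:=1+x\sum_r\frac{\pi_r}{r}-\E[\phi]=\frac12\sum_{k\ge0}\E\big[\kappa_{r_0r_{k+1}}(H-S_k)\big]\ge0.\label{Gamma}
\end{equation}
At constant rate $r$ we have $\phi=1+x/r-\langle x/r\rangle$, which gives the equality case. Eq.~(\ref{sharp}) is derived in Appendix C.
\end{proof}

The worst channels are thus almost frozen, but a few exceptional slots per packet can change the rounding in the last slot. Without a PU, Eq.~(\ref{d}) is a minimization over residues, of the kind found in Gomory's group relaxation of integer programs \cite{Gomory}.

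As an example, take $\mathcal{R}=\{1,2,3\}$ and $G_k\equiv1$. A slot of rate $3$ among slots of rate $2$, or the converse, costs $1/6$ in Eq.~(\ref{d}), and any other exception costs at least $1/2$. This lowers $d_2$ from $1/2$ to $1/6$ for odd $x$, and $d_3$ from $2/3$ to $1/6$ for $x\equiv2\pmod 3$. Nothing is gained for the other residues. Hence
\begin{equation}
\sup\E[\phi]-\E[\phi^\circ]=\frac{\pi_2}{3}\,\one\{2\mid H\}+\frac{\pi_3}{2}\,\one\{3\mid H\}+o(1).
\end{equation}
With the PU of \cite{WY}, the excess lies between $p_S$ times this value and this value, up to $o(1)$. The lower estimate uses a single exceptional slot in Eq.~(\ref{d}). The upper one holds because the objective in Eq.~(\ref{d}) is an average of objectives without a PU. The frozen channel therefore fails to be the worst for arbitrarily large packets.

\section{Conclusion}
We compared the EDT of slotted secondary transmission under stationary channel variation with the EDT under a frozen channel, assuming that the collision-free slots form a renewal process. Adding $N-1$ units to the packet makes the frozen model conservative for all nondecreasing convex costs. Under (A3), it is exactly the worst case for large packets. For correlated fading without outage, rounding can produce a small excess in the mean, which we determined asymptotically. We have not computed the threshold $H_0$ explicitly, and we leave open whether $N-2$ extra units suffice when $N\ge3$.

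\appendix
\section{Derivation of the coefficient estimates}
We prove Lemma~\ref{coef} by the saddle point method, as used for high convolution powers in \cite{OR}. Since all $\pi_j$ are positive, the only solution of $F_\theta(z)=1$ in $|z|\le1$ is $z=1$, where $Q_\theta(1)=\theta>0$. By compactness there is $\rho_1>1$ such that all functions $B$ are analytic and uniformly bounded on a fixed neighbourhood of $|z|\le\rho_1$. They also satisfy $B\ge c$ on $[0,\rho_1]$.

For $0<\rho\le\rho_1$, let $Y_1,\dots,Y_k$ be independent with generating functions $F_{\theta_l}(\rho z)/F_{\theta_l}(\rho)$, and let $Y$ be their sum. We have $\Pr[Y_l=0]\ge c$, $\Pr[Y_l=1]\ge c\rho$ and $\Pr[Y_l\ne0]\le C\rho$. So the mean and variance of $Y_l$ lie between $c\rho$ and $C\rho$, and
\begin{equation}
\big|\E[e^{i\omega Y_l}]\big|\le e^{-c\rho\omega^2},\qquad|\omega|\le\pi.\label{cf}
\end{equation}
The mean of $Y_l$ equals $\theta_l$ at $\rho=1$, and its derivative in $\log\rho$ is the variance. We can therefore fix $\epsilon>0$ so that this mean is at least $(1+4\epsilon)\theta_l$ at $\rho=\rho_1$.

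For (i), let $1\le j\le(1+4\epsilon)\Lambda$, and choose $\rho\le\rho_1$ with $\E[Y]=j$. Then both $k\rho$ and $s^2=\operatorname{Var}(Y)$ lie between $cj$ and $Cj$. Cauchy's formula gives
\[
\frac{s\,\rho^ja_j}{\prod_lF_{\theta_l}(\rho)}
=\frac1{2\pi}\int_{-\pi s}^{\pi s}B(\rho e^{iu/s})\,\E\big[e^{iu(Y-j)/s}\big]\,du.
\]
The $Y_l$ are bounded by $N$, so the Lyapunov ratio of $Y$ is at most $N/s$. As $j\to\infty$, the characteristic function thus tends to $e^{-u^2/2}$ for each $u$, uniformly in $k$ and the states. By Eq.~(\ref{cf}) it is dominated by $e^{-cu^2}$. The right side is therefore $B(\rho)/\sqrt{2\pi}+o(1)$ uniformly. Hence there is a constant $h_1$ with $a_j>0$ for $h_1\le j\le(1+4\epsilon)\Lambda$.

It remains to treat $j<h_1$. The coefficient of $z^j$ in $\prod_lF_{\theta_l}(z)/F_{\theta_l}(0)$ lies between $c^j\binom kj$ and $(Ck)^j$. For large $k$, it follows that $a_j/\prod_lF_{\theta_l}(0)\ge ck^j-Ck^{j-1}>0$. The hypothesis of (i) gives $k\ge h_0/((1+4\epsilon)N)$, so a large $h_0$ ensures this.

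For (ii), fix $\zeta\in(0,\log\rho_1)$ with $\zeta N^2/8\le\epsilon m_-/2$. Hoeffding's lemma gives
\[
F_{\theta_l}(e^\zeta)\le e^{\zeta\theta_l+\zeta^2N^2/8}\le e^{\zeta(1+\epsilon/2)\theta_l}.
\]
By Cauchy's estimate, $|a_j|\le Ce^{\zeta(1+\epsilon/2)\Lambda-\zeta j}$. When $h\ge(1+\epsilon)\Lambda$, we obtain $\sum_{j\ge h}|a_j|\le Ce^{-ch}$. Since $\sum_{j\ge0}a_j=B(1)\ge c$, both claims follow after enlarging $h_0$.

\section{Derivation of the rearrangement inequality}
We prove Lemma~\ref{rear}. We do not show that $\Psi$ is supermodular. Instead, we show that any negative mixed derivatives are outweighed by those involving $\theta_0$.

Let $\dot Q_\theta=\partial Q_\theta/\partial\theta$. Its coefficients are nonnegative and sum to one, and $\partial F_\theta/\partial\theta=-(1-z)\dot Q_\theta$. For distinct $k,l\ge1$, Eq.~(\ref{Psi}) gives
\[
\partial_k\partial_l\Psi=[z^{H-1}]\frac{\dot Q_{\theta_k}\dot Q_{\theta_l}}{Q_{\theta_0}}\prod_{j\ne k,l}F_{\theta_j},
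\qquad
\partial_0\partial_k\Psi=[z^{H-1}]\frac{\dot Q_{\theta_0}\dot Q_{\theta_k}}{(1-z)Q_{\theta_0}^2}\prod_{j\ne k}F_{\theta_j},
\]
with products over $1\le j\le\nu$. Let $\Lambda=\theta_1+\dots+\theta_\nu$. The factors $\dot Q$ average over coefficient indices within $2N$ of $H$, and the omitted factors change $\Lambda$ by at most $2N$. For large $H$, Lemma~\ref{coef} therefore shows that $\partial_0\partial_k\Psi\ge0$ everywhere, and that
\begin{align}
\partial_k\partial_l\Psi&\ge0&&\text{if }H\le(1+3\epsilon)\Lambda,\label{b1}\\
|\partial_k\partial_l\Psi|\le Ce^{-cH},\quad\partial_0\partial_k\Psi&\ge c&&\text{if }H\ge(1+2\epsilon)\Lambda.\label{b2}
\end{align}

Fix $\boldsymbol\theta=(\theta_0,\dots,\theta_\nu)$. For $m_-\le u\le v\le m_+$, let $\boldsymbol\theta^{u,v}$ be obtained by moving each coordinate to the nearest point of $[u,v]$. Integrating in $v$ gives
\[
\Psi(\boldsymbol\theta)=\Psi(m_-,\dots,m_-)+\sum_{k=0}^\nu\int_{m_-}^{\theta_k}\partial_k\Psi(\boldsymbol\theta^{m_-,v})\,dv.
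\]
In each integrand, raise the lower limit $u$ from $m_-$ to $v$. This yields
\begin{equation}
\Psi(\boldsymbol\theta)=\Psi(m_-,\dots,m_-)+\sum_{k=0}^\nu\int_{m_-}^{\theta_k}\partial_k\Psi(v,\dots,v)\,dv-\sum_{k\ne l}J_{kl},\label{J}
\end{equation}
where
\[
J_{kl}=\iint_{\theta_l<u<v<\theta_k}\partial_k\partial_l\Psi(\boldsymbol\theta^{u,v})\,du\,dv .
\]
The mean of the first two terms on the right of Eq.~(\ref{J}) depends only on the marginals. It equals $\E[\Psi(\theta_0,\dots,\theta_0)]$, since all $J_{kl}$ vanish on the diagonal. It thus suffices to prove $\sum_{k\ne l}J_{kl}\ge0$ for every $\boldsymbol\theta$. Put $J_0=\sum_{k\ge1}(J_{0k}+J_{k0})$, which is nonnegative.

Let $\Lambda(u,v)$ be the value of $\Lambda$ at $\boldsymbol\theta^{u,v}$. It is nondecreasing in both arguments, and grows by at most $\nu s$ if neither argument grows by more than $s$. Define
\[
Z=\{(u,v):(1+3\epsilon)\Lambda(u,v)<H\},\qquad Z^+=\{(u,v):(1+2\epsilon)\Lambda(u,v)\le H\}.
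\]
If $Z$ is empty, Eq.~(\ref{b1}) finishes the proof. Otherwise $\nu\le H/m_-$. There is then a constant $\eta>0$, independent of $H$, $\nu$ and $\boldsymbol\theta$, such that
\begin{equation}
(u,v)\in Z,\quad u'\le u+2\eta,\quad v'\le v+2\eta\quad\Longrightarrow\quad(u',v')\in Z^+\label{eta}
\end{equation}
whenever $m_-\le u'\le v'\le m_+$.

Fix $k,l\ge1$ with $\theta_l<\theta_k$, and let $D$ be the domain of $J_{kl}$. We claim that the area $|D\cap Z|$ is at most $CJ_0$. Up to a null set, split $D$ into the parts $D_1$, $D_2$ and $D_3$ on which $v<\theta_0$, $u>\theta_0$ and $u<\theta_0<v$, respectively. The sets $D_1$ and $D_2$ lie in the domains of $J_{0l}$ and $J_{k0}$. By Eq.~(\ref{b2}),
\[
A:=|(D_1\cup D_2)\cap Z^+|\le CJ_0.
\]
This proves the claim unless $D_3$ meets $Z$. In that case $D_3$ is a rectangle with sides $a=\theta_0-\theta_l$ and $b=\theta_k-\theta_0$, both at most $N$. Moreover, $(\theta_l,\theta_0)\in Z$ by monotonicity.

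By Eq.~(\ref{eta}), the triangle $\theta_l<u<v<\theta_l+\min(a,\eta)$ lies in $D_1\cap Z^+$. If $a\ge\eta$, this gives $A\ge\eta^2/2\ge c\,ab$. If $a<\eta$, the triangle $\theta_0<u<v<\theta_0+\min(b,\eta)$ lies in $D_2\cap Z^+$ as well, and
\[
A\ge\tfrac12a^2+\tfrac12\min(b,\eta)^2\ge a\min(b,\eta)\ge c\,ab .
\]
In both cases $|D_3|\le CA$, which proves the claim.

Eqs.~(\ref{b1}) and (\ref{b2}) now give $J_{kl}\ge-Ce^{-cH}J_0$ for $k,l\ge1$. Since $\nu\le H/m_-$,
\[
\sum_{k\ne l}J_{kl}\ge\big(1-CH^2e^{-cH}\big)J_0\ge0
\]
for all large $H$.

\section{Derivation of the worst-case mean for correlated fading}
We prove Eq.~(\ref{sharp}), that is, $\inf\Gamma=\sum_r\pi_rd_r(x)+o(1)$. Constants may now depend on $\mathcal{R}$, $\pi$ and the gap law, but not on the rate process.

Let $n_r=\lfloor x/(rp_S)\rfloor$. By the law of large numbers, we can choose $L\to\infty$ with $L=o(H)$ such that the following holds. For each $r$ and each fixed integer $j$, the sum of $\lfloor x/r\rfloor+j$ gaps lies in $[n_r-L,n_r+L]$ with probability $1-o(1)$. Call a rate trajectory \emph{$(r,\ell)$-regular} if it differs from $r$ in at most $\ell$ slots of $[0,n_r+L]$, all lying in $(L,n_r-L)$. Let $y$ agree with the trajectory on $[0,n_r+L]$ and equal $r$ elsewhere.

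Fix $\ell$ and such a trajectory, and suppose that slot $0$ is an $S$ slot. The packet may start either there or in the next $S$ slot. With probability $1-o(1)$, its last $N+1$ slots in state $S$ lie in $[n_r-L,n_r+L]$. On that event,
\begin{equation}
\phi=1+\lfloor(x-Y)/r\rfloor,\label{phiY}
\end{equation}
where $Y$ is the sum of $y_n-r$ over the $S$ slots. Also, an aperiodic discrete renewal set with finite mean gap, viewed from time $L$ onward, converges in total variation to its stationary version as $L\to\infty$ \cite{Lindvall}. We may therefore replace the $S$ slots by $\mathcal{S}$ in $Y$, with total variation error $o(1)$. Both errors are uniform over $(r,\ell)$-regular trajectories.

\emph{Construction.} For each $r$ and each residue of $x$, fix a pattern $y$ within $\delta$ of the infimum in Eq.~(\ref{d}). Repeat it with period $n_r$ and uniform phase. For a fixed $\ell$, the trajectory is $(r,\ell)$-regular with probability $1-o(1)$, and then contains exactly one copy of the pattern in $[0,n_r+L]$. Since $\phi\le H$, we always have $|\phi-x/r|\le C_\ell(1+\sigma_H/H)$, which is uniformly integrable. Eq.~(\ref{phiY}) thus gives
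\[
\E[\phi]=1+\frac xr-p_S\sum_n\frac{y_n-r}{r}-\E\Big[\Big\langle\frac{x-Y}{r}\Big\rangle\Big]+o(1).
\]
For this process,
\[
x\,\E[1/R_0]=\frac xr+p_S\sum_n\Big(\frac r{y_n}-1\Big)+o(1).
\]
Hence its value of $\Gamma$, computed with its own marginal, is at most $d_r(x)+\delta+o(1)$. That marginal is within $O(1/H)$ of the point mass at $r$. As all $\pi_r$ are positive, these processes can be mixed with weights $\pi_r+O(1/H)$ to have marginal exactly $\pi$. Since $\Gamma$ is linear under mixing and $\delta$ is arbitrary, $\inf\Gamma\le\sum_r\pi_rd_r(x)+o(1)$.

\emph{Converse.} Consider any rate process. We may assume $\Gamma\le1$, since $d_r\le1$. Let $f(n)=\Pr[R_n\ne R_0]$ and $n_0=\lfloor H/N\rfloor-1$. The first case of Eq.~(\ref{kappa}) and Eq.~(\ref{Gamma}) give $\sum_{k=1}^{n_0}\Pr[r_k\ne r_0]\le C$. The probability of a renewal at lag $n$ is positive for all $n$ and tends to $p_S$. Therefore $\sum_{n=1}^{n_0}f(n)\le C$. Averaging $f(n)\le f(j)+f(|n-j|)$ over $1\le j\le n_0$ gives $f(n)\le C/H$ for $n\le n_0$. By subadditivity,
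\begin{equation}
f(n)\le\frac CH\Big(1+\frac nH\Big),\qquad n\ge0.\label{f}
\end{equation}

Call an index $i$ \emph{typical} if $r_j\ne r_i$ for at most $H$ indices $j$ with $|j-i|\le2H$, and let $I_i$ be the indicator of this event. Eq.~(\ref{f}) gives $\Pr[r_j\ne r_0]\le C/H$ for $|j|\le2H$. By Markov's inequality, $\Pr[I_0=0]=O(1/H)$.

Two typical indices at distance at most $H$ have equal rates, because their windows share more than $2H$ indices. Let $\omega_k=1$ if $r_{k+1}\ne r_0$, and $\omega_k=1/2$ otherwise. As $S_k<H$ implies $k+1\le H$, every nonzero term of Eq.~(\ref{Gamma}) has $\omega_k(I_0+I_{k+1})\le1$. Reversing the terms that contain $I_{k+1}$, as in Lemma~\ref{id}, we obtain
\begin{equation}
2\Gamma\ge\E[I_0X]+\E^*[I_0X],\qquad X=\sum_{k\ge0}\omega_k\,\kappa_{r_0r_{k+1}}(H-S_k).\label{X}
\end{equation}

By stationarity, place index $0$ in slot $0$, and let $r=R_0$. By Eq.~(\ref{f}), the mean number of slots of $[0,n_r+L]$ with rate different from $r$ is bounded. The probability that such a slot occurs in $[0,L]$ or $[n_r-L,n_r+L]$ is at most
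\[
\sum_{r'\in\mathcal{R}}\big(f(n_{r'})+3Lf(1)\big)=o(1).
\]
So the trajectory is $(r,\ell)$-regular with probability at least $1-C/\ell-o(1)$.

On the event leading to Eq.~(\ref{phiY}), every exceptional slot is met with more than $N$ units remaining. By Eq.~(\ref{kappa}), each exceptional $S$ slot then contributes $(y_n-r)^2/(ry_n)$ to $X$. The last slot contributes $\langle(x-Y)/r\rangle$, and the other slots contribute nothing. The total is at most $1+\ell N$, so events of probability $o(1)$ can be discarded. After replacing the $S$ slots by $\mathcal{S}$, its mean given the trajectory is at least $d_r(x)$. Since $X\ge0$ always,
\[
\E[I_0X]\ge\sum_r\pi_rd_r(x)-C/\ell-o(1).
\]
The same argument applies to the reversed rate process, which has the same function $f$. Substituting in Eq.~(\ref{X}), and letting first $H$ and then $\ell$ tend to infinity, proves Eq.~(\ref{sharp}).

\end{document}
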